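\documentclass[10pt,technote,final,twoside,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,bbm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newenvironment{pf}[1][Proof]{\par\noindent\quad\emph{#1:} }{\hfill$\blacksquare$\par\medskip}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rob}{\operatorname{rob}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Cm}{C_{\mathrm{m}}}
\newcommand{\Dm}{D_{\mathrm{m}}}
\newcommand{\NP}{N_{\mathrm{PPT}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Coding Theorems and Strong Converse\\ for Decoders of Bounded PPT Robustness}
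\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Winter asked whether the Holevo capacity of a classical--quantum channel
can be reached by a decoder made of separable operators. For finite
alphabet and dimension, we study decoders whose operators have positive
partial transpose (PPT) across every cut of the channel outputs. They are
governed by a single--letter quantity $\Cm$, the radius of the channel in
measured relative entropy. For every channel, $\Cm$ is the capacity, with
strong converse, of decoders whose robustness relative to PPT observables
stays bounded. It is also the exact rate at which the optimal success
probability of PPT decoders turns from bounded below to exponentially
small. For pure--state channels, and more generally for signals whose
supports pairwise intersect trivially, $\Cm$ is the capacity of exactly
PPT decoders, and every outcome except ``failure'' can be taken separable.
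Finally, $\Cm$ equals the Holevo capacity if and only if the signals of
some optimal ensemble commute with their average. Winter's question has a
negative answer whenever this condition fails. When it holds, the case of
fully separable decoders remains open.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The capacity $C(W)$ of a classical--quantum channel was found by
Holevo~\cite{holevo} and by Schumacher and Westmoreland~\cite{sw}, and its
strong converse by Winter~\cite{winter} and by Ogawa and
Nagaoka~\cite{on}. Reaching it requires, in general, a joint measurement
of many outputs. In~\cite[Remark~11]{winter} Winter asked whether this
measurement has to be \emph{entangled}, or whether separable operators,
which can still be nonlocal in the sense of Bennett et al.~\cite{nlwe},
are enough.

Earlier work deals mostly with local protocols. Measuring the outputs one
after another gives only the capacity $C_1$ of product
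measurements~\cite{fn,shor}. Shor~\cite{shor} showed that returning to
partly measured outputs can give more. He conjectured that it cannot for
two signals; see Salazar~\cite{salazar} for a proof and its history.
Wootters~\cite{wootters} found a separable measurement on pairs of trine
states which yields $0.684$ bits per letter, against $C_1=0.645$ and
$C=1$. In hypothesis testing, Hayashi~\cite[Ch.~3]{hayashi} showed that
the Stein exponent of separable tests is the measured relative entropy.
Recently Miao~\cite{miao} separated PPT from unrestricted measurements in
a one--bit inference problem on product states. We know of no earlier
direct coding theorem for separable or PPT decoders beyond local protocols
and concatenation with a measurement on a few outputs.

Here we prove such theorems and match them with a converse. The rate which
emerges is
\begin{equation}
  \label{eq:cm}
  \Cm(W)=\log\max_E\sum_x\exp\tr(W_x\log E_x),
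\end{equation}
where $E=(E_x)$ ranges over the observables on \emph{one} output. For
every channel, rates below $\Cm$ can be reached with a decoder whose
robustness relative to PPT observables is independent of the block length,
whereas rates above $\Cm$ need exponentially large robustness. For pure
signals, and more generally for signals whose supports pairwise intersect
trivially, $\Cm$ is the capacity of exactly PPT decoders. For instance,
the trine channel reaches its full Holevo capacity with a decoder in which
all message operators are separable and the one remaining operator is PPT.

The main work lies in the direct parts
(sections~\ref{sec:tests} and~\ref{sec:bounds}). To test a single codeword
one can measure each letter in a basis adapted to it. Different codewords
then call for incompatible measurements, and the usual ways of combining
them, by square roots or sequentially, do not preserve separability. We
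simply add the tests, and arrange that the sum has norm $1+o(1)$ under all
$2^n$ partial transposes at once. For this we combine a quantum version of
the method of types with a decoding rule borrowed from Csisz\'ar and
Narayan's work on arbitrarily varying channels~\cite{cn}. The converse
rests on a PPT counterpart of Hayashi's bound (section~\ref{sec:ppt}). In
section~\ref{sec:holevo} we compare $\Cm$ with $C$, and show that in our
codes the failure operator can be necessarily entangled.

Two things are not settled. We do not determine the capacity of fully
separable decoders, for which $\Cm$ is only an upper bound. And for
general mixed signals we reach $\Cm$ with exactly PPT decoders only with a
success probability bounded below, not with one tending to $1$.

\section{Prerequisites and notational conventions}
\label{sec:conventions}
We fix a set $\cX$ of $a$ letters and a Hilbert space $\cH$ of dimension
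$d$. As in~\cite{winter}, $\exp$ and $\log$ refer to base $2$; we write
$\ee^t$ and $\ln$ for the natural ones. An \emph{observable} is a finite
family of positive operators with sum $\1$. A quantity is
\emph{exponentially small} if it is at most $\exp(-cn)$ for some $c>0$ and
all large $n$. Such constants, and those in $O(\cdot)$, may depend on
everything that was fixed before $n$.

For $S\subset[n]$, let $\Gamma_S$ transpose the factors of
$\cH^{\otimes n}$ indexed by $S$. An operator $T$ is \emph{separable} if
it is a sum of tensor products of $n$ positive operators, and \emph{PPT}
if $T^{\Gamma_S}\geq 0$ for \emph{all} $S$, including $S=\emptyset$.
Separable operators are PPT. An observable is called separable, or PPT, if
all its operators are.

We use the following facts about the operator norm $\|\cdot\|$. If
$A_1,\ldots,A_M$ are contractions, then $\sum_mA_m^*A_m$ has the same norm
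as the block matrix $[A_mA_{m'}^*]$. Hence
\begin{equation}
  \label{eq:gram}
  \Big\|\sum_m A_m^*A_m\Big\|\leq 1+2\big\|[A_mA_{m'}^*]_{m'<m}\big\|,
\end{equation}
where the matrix on the right is the strictly lower triangular part. Next,
$\|AB^*\|=\|\sqrt{A^*A}\sqrt{B^*B}\|$. Finally, for $A,B\geq0$ the number
$\|\sqrt A\sqrt B\|$ is monotone in both arguments, and is at most
$\frac12\|A+B\|$~\cite{bk}.

Our probabilistic tool is the method of Ahlswede and Winter~\cite{aw}.

\medskip
\begin{lemma}[Operator sums]
  \label{lemma:aw}
  Let $\xi_1,\ldots,\xi_M$ be random variables, and write $\Ex_m$ for the
  expectation given $\xi_1,\ldots,\xi_{m-1}$.

  (i) Let $Y_m$ be an operator in dimension $k$, determined by
  $\xi_1,\ldots,\xi_m$, with $0\leq Y_m\leq b\1$ and $\Ex_mY_m\leq\nu\1$.
  Then for $\theta>0$
  $$\Ex\Big\|\sum_mY_m\Big\|\leq\frac{(\ee^\theta-1)M\nu+b\ln k}{\theta}.$$

  (ii) Let $\Delta$ be a block matrix in dimension $k$ whose $m$--th block
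  row $\Delta_m$ is determined by $\xi_1,\ldots,\xi_m$. Let $\cE_m$ be an
  event determined by $\xi_1,\ldots,\xi_{m-1}$, on which
  $\|\Delta_m\|^2\leq b$ and $\Ex_m\Delta_m^*\Delta_m\leq\nu\1$. Then for
  every event $\cE\subset\bigcap_m\cE_m$
  $$\Ex\big(1_\cE\|\Delta\|^2\big)\leq 2M\nu+b\ln k.$$
\end{lemma}
\begin{pf}
  We have $\ee^{\theta Y_m/b}\leq\1+(\ee^\theta-1)Y_m/b$. Applying the
  Golden--Thompson inequality $M$ times gives
  $$\Ex\tr\ee^{\theta\sum_mY_m/b}\leq k\,\ee^{(\ee^\theta-1)M\nu/b},$$
  and (i) follows by Jensen's inequality. For (ii), note that
  $\Delta^*\Delta=\sum_m\Delta_m^*\Delta_m$, and use (i) with
  $Y_m=1_{\cE_m}\Delta_m^*\Delta_m$ and $\theta=1$.
\end{pf}

\section{Channels and restricted decoders}
\label{sec:channels}
A \emph{channel} $W$ assigns a state $W_x$ on $\cH$ to each $x\in\cX$, and
the state $W_\xi=W_{\xi_1}\otimes\cdots\otimes W_{\xi_n}$ to a word
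$\xi\in\cX^n$. We may and do assume that the supports of the $W_x$ span
$\cH$. (Decoders can be compressed to the span, and extended from it by
adding a separable projector to the failure operator.) With
$PW=\sum_xP(x)W_x$ and the quantum relative entropy $D(\cdot\|\cdot)$, the
Holevo capacity is $C(W)=\max_PI(P;W)$, where
$I(P;W)=\sum_xP(x)D(W_x\|PW)$.

An $n$--block \emph{code} $(f,D)$ consists of a map $f:\cM\to\cX^n$ and an
observable $D$ on $\cH^{\otimes n}$. The latter has \emph{message
operators} $D_m$, $m\in\cM$, and a \emph{failure operator} $D_0$. The rate
is $\frac1n\log|\cM|$, and the error probability is
$$e(f,D)=\max_{m\in\cM}\big(1-\tr(W_{f(m)}D_m)\big).$$
Let $\NP(n,\lambda)$ be the largest size of a code with $D$ PPT and
$e(f,D)\leq\lambda$.

We measure how far a decoder is from being PPT by its \emph{PPT
robustness} (compare~\cite{ob}). This is the least number $\rob(D)$ for
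which some PPT observable $F$ satisfies
$$D_m\leq\rob(D)\,F_m\quad\text{for all }m\in\cM\cup\{0\}.$$
Thus $\rob(D)=1$ exactly when $D$ is PPT. If $D$ can be performed by local
operations and classical communication with a shared state on $q$ qubits
in total, then $\rob(D)\leq2^q$, because that state is at most $2^q$ times
the maximally mixed one. We make no claim in the opposite direction.

Our results are the following three theorems.

\medskip
\begin{theorem}[Threshold]
  \label{thm:threshold}
  Let $W$ be any channel.

  (a) There is $c=c(W)>0$ such that every $n$--block code of rate at least
  $\Cm(W)+\delta$, $0<\delta\leq1$, satisfies
  $$1-e(f,D)\leq\rob(D)\exp(-c\delta^2n).$$

  (b) Let $0\leq R<\Cm(W)$ and $L>\log(2d)/(\Cm(W)-R)$. For large $n$
  there are $n$--block codes of rate at least $R$, with exponentially
  small error and $\rob(D)\leq L+1$.

  (c) For $\lambda\in(0,1)$, all limit points of
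  $\frac1n\log\NP(n,\lambda)$ lie between
  $\Cm(W)-(1-\lambda)\log(2d)$ and $\Cm(W)$.
\end{theorem}

\medskip
\begin{theorem}[PPT capacity]
  \label{thm:capacity}
  Assume that the supports of any two different signal states intersect in
  $\{0\}$, as they do if all signals are pure. Then for every
  $\lambda\in(0,1)$
  $$\lim_{n\to\infty}\frac1n\log\NP(n,\lambda)=\Cm(W).$$
  Every smaller rate is achieved with exponentially small error by PPT
  decoders whose message operators are separable.
\end{theorem}

\medskip
\begin{theorem}[Holevo capacity]
  \label{thm:holevo}
  Always $\Cm(W)\leq C(W)$. Equality holds if and only if some $P$ with
  $I(P;W)=C(W)$ has $[W_x,PW]=0$ whenever $P(x)>0$. For pure signals this
  is equivalent to $C(W)=\log d$.
\end{theorem}

\medskip
The first two are proved in section~\ref{sec:bounds}, the third in
section~\ref{sec:holevo}.

\section{The measured radius}
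\label{sec:radius}
For a distribution $P$ and an observable $E$ on $\cH$ indexed by $\cX$, put
$$I(P,E)=\sum_{x:P(x)>0}P(x)\tr\Big(W_x\log\frac{E_x}{P(x)}\Big).$$
Here $\tr(W_x\log E_x)=\inf_{t>0}\tr(W_x\log(E_x+t\1))$, which may be
$-\infty$. This function is upper semicontinuous, so it attains its
maximum over $(P,E)$. Maximizing over $P$ first shows that the maximum is
the number $\Cm(W)$ of~\eqref{eq:cm}. Since $E_x\leq\1$, we have
$I(P,E)\leq H(P)$.

Let $\Dm(\rho\|\sigma)$ be the supremum, over all orthonormal bases, of
the relative entropy between the outcome distributions of $\rho$ and
$\sigma$. The scalar identity
$p\ln(p/q)=\sup_{w>0}(p\ln w+p-qw)$ gives the known formula
(see~\cite{bft})
\begin{equation}
  \label{eq:var}
  (\ln2)\,\Dm(\rho\|\sigma)
    =\sup_{\omega>0}\big(\tr(\rho\ln\omega)+1-\tr(\sigma\omega)\big).
\end{equation}

\begin{lemma}[Radius]
  \label{lemma:radius}
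  We have
  $$\Cm(W)=\min_\sigma\max_x\Dm(W_x\|\sigma),$$
  and every minimizing state $\sigma$ is invertible.
\end{lemma}
\begin{pf}
  For strictly positive $P$ and arbitrary operators $E_x>0$ consider
  $$\Phi=\sum_xP(x)\tr\Big(W_x\ln\frac{E_x}{P(x)}\Big)+1-\sum_x\tr(\sigma E_x).$$
  It is affine in $\sigma$. It is concave in $(P,E)$, because the first
  sum consists of perspectives of concave functions. By~\eqref{eq:var},
  its supremum over $(P,E)$ is $(\ln2)\max_x\Dm(W_x\|\sigma)$.

  Minimizing over $\sigma$ instead turns the last sum into
  $\|\sum_xE_x\|$, and the best common rescaling of the $E_x$ makes this
  norm $1$. The supremum of what remains is $(\ln2)\Cm(W)$. Indeed, $\log$
  is operator monotone, so we may enlarge $E$ to an observable; and any
  observable may be replaced by $(1-t)E_x+t\1/a>0$ at a loss of at most
  $-\log(1-t)$. The minimax theorem now gives the formula. Finiteness of
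  $\Dm(W_x\|\sigma)$ forces the support of $\sigma$ to contain that of
  $W_x$, for every $x$.
\end{pf}

For two letters, $\max_EI(P,E)$ is the variational formula for the
accessible information in~\cite{fff,jo}. Measured R\'enyi versions of such
radii appear in the study of universal decoding~\cite{whmc}.

\section{Typical tests and overlaps}
\label{sec:tests}
Fix $(P,E)$ with $I=I(P,E)>0$, and delete the letters with $P(x)=0$, so
that $\sum_xE_x\leq\1$. Fix diagonalizations
$E_x=\sum_{j=1}^dE(j|x)\pi_{xj}$ with projectors $\pi_{xj}$ of rank one.
Fix also an observable $(O_l)$ whose operators span all operators on
$\cH$, and numbers $p\in(0,1)$ and $0<r<(1-p)I$.

For each $x$ we define an observable $(B_{xy})_{y\in\cY}$, whose outcomes
$y$ are the indices $j$ and $l$, together with scores $w(x,y)$:
\begin{align*}
  B_{xj}&=(1-p)\pi_{xj}, & w(x,j)&=E(j|x)/P(x),\\
  B_{xl}&=pO_l,          & w(x,l)&=1.
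\end{align*}
Let $\tau_W(x,y)=P(x)\tr(W_xB_{xy})$. Then
\begin{equation}
  \label{eq:score}
  \sum_{x,y}P(x)w(x,y)B_{xy}\leq\1,
\end{equation}
and under $\tau_W$ the variable $\log w$ is bounded and has mean $(1-p)I$.
For words $\xi\in\cX^n$ and $\zeta\in\cY^n$ put
$B_{\xi\zeta}=\bigotimes_iB_{\xi_i\zeta_i}$.

To treat all partial transposes together we double the space, and put
$\hat B_{xy}=B_{xy}\oplus B_{xy}^{\mathsf T}$ on $\cH\oplus\cH$. If $T$ is
a sum of operators $B_{\xi\zeta}$, then the corresponding sum of the
$\hat B_{\xi\zeta}$ is
$$\hat T=\bigoplus_{S\subset[n]}T^{\Gamma_S}.$$
So $\|\hat T\|\leq1$ says precisely that $\1-T$ is PPT.

Given $\varepsilon>0$, call $\zeta$ \emph{typical} for $\xi$ if the joint
type of $(\xi,\zeta)$ is within $\ell_1$--distance $\varepsilon$ of
$\tau_W$, and $\prod_iw(\xi_i,\zeta_i)\geq\exp(nr)$. The \emph{typical
test} $T_\xi$ is the sum of the $B_{\xi\zeta}$ over these $\zeta$. It is
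separable.

\medskip
\begin{lemma}[Typical test]
  \label{lemma:typical}
  For $\xi$ drawn from $P^{\otimes n}$, the number
  $1-\Ex\tr(W_\xi T_\xi)$ is exponentially small, and
  $\Ex\hat T_\xi\leq\exp(-nr)\1$.
\end{lemma}
\begin{pf}
  When $W_\xi$ is measured, the pairs $(\xi_i,\zeta_i)$ are independent
  with law $\tau_W$. The first claim is therefore Hoeffding's inequality.
  For the second, bound the indicator of typicality by
  $\exp(-nr)\prod_iw(\xi_i,\zeta_i)$, and use~\eqref{eq:score} and its
  transpose.
\end{pf}

We dilate the measurements by the isometries
$U_\xi=\sum_\zeta|\zeta\rangle\otimes\hat B_{\xi\zeta}^{1/2}$. Let $V_\xi$
be the same sum restricted to typical $\zeta$, so that
$V_\xi^*V_\xi=\hat T_\xi$. All spaces involved have dimension $\exp O(n)$.

When can the tests of two different words accept the same state? The
following notion describes the obstruction. A \emph{self--coupling} of the
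ensemble is a family of operators $\Theta_{xx'}\geq0$ with
$$\Theta_{xx'}=\Theta_{x'x},\qquad\sum_{x'}\Theta_{xx'}=P(x)W_x.$$
It defines random variables $X,X',Y$ with law $\tr(\Theta_{xx'}\pi_{xj})$,
where $j$ is the value of $Y$. We put
\begin{equation}
  \label{eq:J}
  J(P,E)=\min_\Theta I(X';XY),
\end{equation}
the minimum of a Shannon mutual information over a nonempty compact set.
This plays a role similar to that of symmetrizability in~\cite{cn}.

For a distribution $\tau$ on $\cX\times\cX\times\cY$, with marginal
$\tau_{XY}$ on the first and last coordinates, let
$$\Psi(\tau)=\sum_{x,x',y}\tau(x,x',y)\log\frac{\tau(x,x',y)}{\tau_{XY}(x,y)P(x')}.$$
Call $\zeta$ \emph{suspicious} for the ordered pair $(\xi,\xi')$ if the
joint type $\tau$ of $(\xi,\xi',\zeta)$ has $\Psi(\tau)>r$. Let
$\Lambda_{\xi\xi'}$ be the projector onto these $\zeta$ in the dilated
space. For fixed $\xi,\zeta$ and $\xi'$ drawn from $P^{\otimes n}$, a type
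$\tau$ occurs with probability at most $\exp(-n\Psi(\tau))$~\cite{ck}. By
counting types, for every $\xi$
\begin{equation}
  \label{eq:mu}
  \Ex_{\xi'}\Lambda_{\xi\xi'}\leq\mu\1,\qquad
  \mu=(n+1)^{a^2|\cY|}\exp(-nr).
\end{equation}
Removing the suspicious outcomes makes \emph{every} two tests almost
orthogonal:

\medskip
\begin{lemma}[Overlap]
  \label{lemma:overlap}
  Suppose that $r<(1-p)J(P,E)$. If $\varepsilon$ is small enough, then
  $$Z(\xi,\xi')=(\1-\Lambda_{\xi\xi'})V_\xi V_{\xi'}^*(\1-\Lambda_{\xi'\xi})$$
  has exponentially small norm, uniformly in $\xi,\xi'\in\cX^n$.
\end{lemma}
\begin{pf}
  Let $\cA_\varepsilon$ be the compact set of those $\tau$ with
  $\|\tau_{XY}-\tau_W\|_1\leq\varepsilon$ and $\Psi(\tau)\leq r$. Let
  $\cP$ be the compact set of pairs $(\tau,\tau')$ of the form
  \begin{align*}
    \tau(x,x',y)&=\tr(\Theta_{xx'}B_{xy}),\\
    \tau'(x,x',y)&=\tr(\Theta_{x'x}B_{xy}),
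  \end{align*}
  where the $\Theta_{xx'}\geq0$ are arbitrary with total trace $1$.

  We first show that $\cP$ does not meet $\cA_0\times\cA_0$. At a common
  point, since the $O_l$ span all operators, we would have
  $$\sum_{x'}\Theta_{xx'}=\sum_{x'}\Theta_{x'x}=P(x)W_x.$$
  Then $\frac12(\Theta_{xx'}+\Theta_{x'x})$ is a self--coupling. Measuring
  it with $(B_{xy})$ gives a triple $X,X',\tilde Y$ with law
  $\bar\tau=\frac12(\tau+\tau')$. As $\Psi$ is convex,
  $I(X';X\tilde Y)=\Psi(\bar\tau)\leq r$. But with probability $1-p$,
  independently of $X,X'$, the outcome $\tilde Y$ is the variable $Y$
  of~\eqref{eq:J}. Hence $I(X';X\tilde Y)\geq(1-p)J(P,E)>r$, a
  contradiction. By compactness, for small $\varepsilon$ the set
  $\cA_\varepsilon\times\cA_\varepsilon$ has $\ell_1$--distance at least
  some $\gamma\in(0,1)$ from $\cP$.

  Now let $\xi,\xi'$ have joint type $\tau_0$, and let
  $\tau,\tau'\in\cA_\varepsilon$. Denote by $K$ the sum of the
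  $\hat B_{\xi\zeta}$ for which $(\xi,\xi',\zeta)$ has type $\tau$, and by
  $K'$ the sum of the $\hat B_{\xi'\zeta}$ for which $(\xi',\xi,\zeta)$
  has type $\tau'$. Splitting $Z(\xi,\xi')$ according to types bounds its
  norm by a sum of polynomially many terms of the form
  $\|\sqrt K\sqrt{K'}\|$. It suffices to estimate one of them.

  Separate $(\tau,\tau')$ from the convex part of $\cP$ on which
  $\tr\Theta_{xx'}=\tau_0(x,x')$. This gives functions $u,u'$ with values
  in $[-1,1]$ such that
  \begin{equation}
    \label{eq:sep}
    \langle u,\tau\rangle+\langle u',\tau'\rangle
      \geq\gamma+\sum_{x,x'}\tau_0(x,x')\,\lambda_{xx'},
  \end{equation}
  where $\lambda_{xx'}$ is the largest eigenvalue of
  $$\sum_y\big(u(x,x',y)B_{xy}+u'(x',x,y)B_{x'y}\big).$$
  This eigenvalue does not change when $B$ is replaced by $\hat B$. For
  $0<t\leq1$ put
  $$H_i=\sum_y\ee^{tu(\xi_i,\xi'_i,y)}\hat B_{\xi_iy},\quad
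    H'_i=\sum_y\ee^{tu'(\xi'_i,\xi_i,y)}\hat B_{\xi'_iy}.$$
  Expanding the tensor products shows that
  $$K\leq\ee^{-tn\langle u,\tau\rangle}\bigotimes_iH_i,\qquad
    K'\leq\ee^{-tn\langle u',\tau'\rangle}\bigotimes_iH'_i.$$
  Since $\ee^z\leq1+z+z^2$ for $|z|\leq1$,
  $$\big\|\sqrt{H_i}\sqrt{H'_i}\big\|\leq\tfrac12\|H_i+H'_i\|
      \leq1+\tfrac t2\lambda_{\xi_i\xi'_i}+t^2.$$
  Multiplying over $i$ and using~\eqref{eq:sep} we get
  $$\big\|\sqrt K\sqrt{K'}\big\|^2\leq\ee^{-n(t\gamma-2t^2)},$$
  which is $\ee^{-n\gamma^2/8}$ for $t=\gamma/4$.
\end{pf}

\section{On PPT tests}
\label{sec:ppt}
For the converse we need to know that a PPT test cannot distinguish
product states at a better exponent than measurements of single letters.

\medskip
\begin{lemma}[Cauchy--Schwarz]
  \label{lemma:cs}
  Let $T$ be PPT, $G_i\geq0$ and $A_i=A_i^*$. Put $G=\bigotimes_iG_i$,
  $A=\bigotimes_iA_i$ and $G'=\bigotimes_i\frac12(A_iG_i+G_iA_i)$. Then
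  $$|\tr(TG')|^2\leq\tr(TG)\,\tr(TAGA).$$
\end{lemma}
\begin{pf}
  Multiplying out, $G'$ is the average over all $S$ of
  $(A^{\Gamma_S}G^{\Gamma_S})^{\Gamma_S}$. Both $T^{\Gamma_S}$ and
  $G^{\Gamma_S}$ are positive, so
  \begin{multline*}
    \big|\tr(T^{\Gamma_S}A^{\Gamma_S}G^{\Gamma_S})\big|^2\\
     \leq\tr(T^{\Gamma_S}G^{\Gamma_S})\,
         \tr(T^{\Gamma_S}A^{\Gamma_S}G^{\Gamma_S}A^{\Gamma_S}).
  \end{multline*}
  As $A$ and $G$ are product operators, the right side equals
  $\tr(TG)\tr(TAGA)$ for every $S$.
\end{pf}

We iterate this by taking repeated square roots, a device familiar from
semidefinite representations of matrix means~\cite{fs}.

\medskip
\begin{lemma}[PPT test]
  \label{lemma:test}
  For an invertible state $\sigma$ there is $K\geq1$ with the following
  property. If $T\leq\1$ is PPT, $\rho_1,\ldots,\rho_n$ are states and
  $s=2^{-k}$ with an integer $k\geq1$, then
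  \begin{multline*}
    \tr\big(T(\rho_1\otimes\cdots\otimes\rho_n)\big)\\
    \leq\big(\tr(T\sigma^{\otimes n})\big)^s
       \exp\Big(s\sum_i\Dm(\rho_i\|\sigma)+Ks^2n\Big).
  \end{multline*}
\end{lemma}
\begin{pf}
  Let $q(\rho)$ be the maximum of $\tr(\rho\,\omega^s)$ over $\omega\geq0$
  with $\tr(\sigma\omega)=1$. We first prove
  \begin{equation}
    \label{eq:q}
    \tr\Big(T\bigotimes_i\rho_i\Big)
      \leq\big(\tr(T\sigma^{\otimes n})\big)^s\prod_iq(\rho_i).
  \end{equation}
  As $q$ is continuous we may assume all $\rho_i>0$. Consider one of them,
  $\rho$, with maximizer $\omega$ and $q=q(\rho)$. The maximizer is
  invertible: adding $t$ times its kernel projector would gain order $t^s$
  and cost order $t$. In an eigenbasis of $\omega$, with eigenvalues
  $w_u$, the Lagrange condition reads
  $$\rho_{uv}\,\frac{w_u^s-w_v^s}{w_u-w_v}=sq\,\sigma_{uv}.$$
  The quotient means $sw_u^{s-1}$ if $w_u=w_v$, and the multiplier $sq$ is
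  found by taking the trace against $\omega$. Factoring $w_u-w_v$ as a
  difference of squares $k$ times turns this into
  $$\rho_{uv}=q\,\sigma_{uv}\prod_{j=1}^k\frac{w_u^{2^{-j}}+w_v^{2^{-j}}}{2}.$$
  So if we put $A_j=\omega^{2^{-j}}$, $G_0=q\sigma$ and
  $$G_j=\tfrac12(A_jG_{j-1}+G_{j-1}A_j),$$
  we arrive at $G_k=\rho$. All $G_j$ are positive, by downward induction
  from
  $G_{j-1}=2\int_0^\infty\ee^{-tA_j}G_j\ee^{-tA_j}\,dt$. The diagonal
  entries of $G_{j-1}$ are $q\sigma_{uu}w_u^{1-2^{1-j}}$, so that
  $$\tr(A_jG_{j-1}A_j)=q\tr(\sigma\omega)=q.$$

  Do this for each $i$. Let $t_j$ be the trace of $T$ against the tensor
  product of the $j$--th operators $G_j$, divided by $\prod_iq(\rho_i)$.
  Lemma~\ref{lemma:cs} and $T\leq\1$ give $t_j^2\leq t_{j-1}$. Hence
  $t_k\leq t_0^s$, which is~\eqref{eq:q}.

  It remains to bound $q(\rho)$. In an eigenbasis of a maximizer let
  $p_u=\rho_{uu}$ and $z_u=\ln(\rho_{uu}/\sigma_{uu})$, omitting terms
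  with $p_u=0$. With $\beta=s/(1-s)\leq1$, H\"older's inequality gives
  $$q(\rho)\leq\Big(\sum_up_u\ee^{\beta z_u}\Big)^{1-s}.$$
  Both $\max_uz_u$ and $\sum_up_uz_u^2$ are bounded above in terms of
  $\sigma$ alone. By Taylor's formula the sum is thus at most
  $1+\beta\sum_up_uz_u+O(\beta^2)$, uniformly in $\rho$. Therefore
  $\log q(\rho)\leq s\Dm(\rho\|\sigma)+Ks^2$.
\end{pf}

\section{Code bounds}
\label{sec:bounds}
In both constructions we draw $M=2\lceil\exp(nR)\rceil$ words
$\xi_1,\ldots,\xi_M$ independently from $P^{\otimes n}$, and abbreviate
$V_m=V_{\xi_m}$. It suffices to make the \emph{average} error
exponentially small. Discarding the worse half of the words, and adding
their operators to $D_0$, then gives the same for $e(f,D)$.

\medskip
\begin{theorem}[PPT code construction]
  \label{thm:ppt:code}
  Let $W$ be any channel and $0\leq R<\min\{I(P,E),J(P,E)\}$. For large
  $n$ there is a code of rate at least $R$ with exponentially small error,
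  separable message operators and a PPT failure operator. The random
  choice of words yields such a code with probability tending to $1$.
\end{theorem}
\begin{pf}
  Choose $p$ and $r$ with
  $$R<r<(1-p)\min\{I(P,E),J(P,E)\},$$
  and $\varepsilon$ as in Lemma~\ref{lemma:overlap}. Let $T_m$ be the sum
  of the $B_{\xi_m\zeta}$ over those $\zeta$ which are typical for $\xi_m$
  and not suspicious for any pair $(\xi_m,\xi_{m'})$ with $m'\neq m$. This
  operator is separable. By Lemma~\ref{lemma:typical} and~\eqref{eq:mu},
  the expectation of $1-\tr(W_{\xi_m}T_m)$ is at most $M\mu$ plus an
  exponentially small term, hence exponentially small.

  We have $\hat T_m=V_m^*Q_mV_m$ with the projector
  $Q_m=\prod_{m'\neq m}(\1-\Lambda_{\xi_m\xi_{m'}})$. For $m'\neq m$,
  $$Q_mV_mV_{m'}^*Q_{m'}=Q_mZ(\xi_m,\xi_{m'})Q_{m'}.$$
  So~\eqref{eq:gram} gives
  $$\Big\|\sum_m\hat T_m\Big\|\leq1+2\|\Delta\|,\qquad
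    \Delta=[Z(\xi_m,\xi_{m'})]_{m'<m}.$$
  Consequently the operators $D_m=T_m/(1+2\|\Delta\|)$ have a PPT
  complement $D_0$. It remains to show that $\|\Delta\|$ is exponentially
  small with probability tending to $1$.

  Let $\eta$ be the larger of $M\mu$ and
  $\max_{\xi,\xi'}\|Z(\xi,\xi')\|^2$. It is exponentially small. For
  $\Xi=V_\xi\hat T_{\xi'}V_\xi^*\leq\1$ and $\Lambda=\Lambda_{\xi\xi'}$ we
  have
  $$Z(\xi,\xi')Z(\xi,\xi')^*\leq(\1-\Lambda)\Xi(\1-\Lambda)\leq2\Xi+2\Lambda.$$
  The expectation of this over $\xi'$ is at most $4\mu\1$. Let $\cE$ be
  the event that for all $\xi\in\cX^n$
  \begin{equation}
    \label{eq:good}
    \begin{gathered}
      \Big\|\sum_mV_m^*V_m\Big\|\leq n^2,\qquad
      \Big\|\sum_m\Lambda_{\xi\xi_m}\Big\|\leq n^2,\\
      \Big\|\sum_mZ(\xi,\xi_m)Z(\xi,\xi_m)^*\Big\|\leq n^2\eta.
    \end{gathered}
  \end{equation}
  Apply Lemma~\ref{lemma:aw}(i), with $\theta=1$, to the direct sums over
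  $\xi$, whose dimension is still $\exp O(n)$. The three norms, maximized
  over $\xi$, have expectations $O(n)$, $O(n)$ and $O(n\eta)$. Thus
  $\Pr(\cE)\to1$.

  Let $\cE_m\supset\cE$ be the event that~\eqref{eq:good} holds for the
  sums over the first $m-1$ words. On $\cE_m$, the third bound gives
  $\|\Delta_m\|^2\leq n^2\eta$, whatever $\xi=\xi_m$ is. Take a vector
  $v=(v_j)$ and put $v'_j=\Lambda_{\xi_j\xi}v_j$. By~\eqref{eq:mu},
  $\Ex_m\sum_j\|v'_j\|^2\leq\mu\|v\|^2$. With all sums over $j<m$,
  \begin{align*}
    \Delta_mv={}&V_\xi\sum_jV_j^*v_j-V_\xi\sum_jV_j^*v'_j\\
      &-\sum_j\Lambda_{\xi\xi_j}V_\xi V_j^*v_j
       +\sum_j\Lambda_{\xi\xi_j}V_\xi V_j^*v'_j.
  \end{align*}
  For arbitrary vectors $z_j$, the first two bounds in~\eqref{eq:good}
  show that $\|\sum_jV_j^*z_j\|^2$ and
  $\|\sum_j\Lambda_{\xi\xi_j}z_j\|^2$ are at most $n^2\sum_j\|z_j\|^2$.
  Moreover $\Ex_m\|V_\xi z\|^2\leq\mu\|z\|^2$ for fixed $z$, by
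  Lemma~\ref{lemma:typical}. We use this for the first and third terms,
  and the bound on $v'$ for the second and fourth. Each term then has mean
  square norm at most $n^2\mu\|v\|^2$. Hence
  $\Ex_m\Delta_m^*\Delta_m\leq16n^2\mu\1$ on $\cE_m$, and
  Lemma~\ref{lemma:aw}(ii) yields
  $$\Ex\big(1_\cE\|\Delta\|^2\big)=O(n^3\eta).$$
  Markov's inequality completes the proof.
\end{pf}

Without an assumption on $J$ we can still keep the sum of the tests
bounded, and then prune them by noncommuting projectors.

\medskip
\begin{theorem}[General code construction]
  \label{thm:general:code}
  Let $W$ be any channel, $0\leq R<\Cm(W)$ and
  $L>\log(2d)/(\Cm(W)-R)$. For large $n$ there is a code $(f,D)$ of rate
  at least $R$, with exponentially small error, and there are separable
  operators $T_m\geq D_m$, $m\in\cM$, such that $L\1-\sum_mT_m$ is PPT.
\end{theorem}
\begin{pf}
  Take an optimal pair $(P,E)$ and any $\varepsilon>0$. Choose $p$ and $r$
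  with $R<r<(1-p)\Cm(W)$ and $L>\log(2d)/(r-R)$. Put $T_m=T_{\xi_m}$ and
  $\nu=\exp(-nr)$. Lemma~\ref{lemma:aw}(i), with $\theta=n(r-R)\ln2$ and
  $k=(2d)^n$, gives
  $$\Ex\Big\|\sum_m\hat T_m\Big\|\leq\frac{4+n\ln(2d)}{n(r-R)\ln2}
     \longrightarrow\frac{\log(2d)}{r-R}.$$
  So the event $\cE=\{\|\sum_m\hat T_m\|\leq L\}$ has probability bounded
  away from $0$. On it, $L\1-\sum_mT_m$ is PPT.

  For the rest of the proof we form $V_m$ with $B$ in place of $\hat B$,
  so that $V_m^*V_m=T_m$. Let $\eta=\exp(-n(r-R)/2)$, and let $Q_m$ be the
  spectral projector for the interval $[0,\eta]$ of
  $$\Xi_m=V_m\Big(\sum_{j<m}T_j\Big)V_m^*.$$
  Put $T'_m=V_m^*Q_mV_m\leq T_m$. Given $\xi_m$, we have
  $\Ex\,\Xi_m\leq M\nu\1$. As $\1-Q_m\leq\Xi_m/\eta$, it follows that
  $$\Ex\tr\big(W_{\xi_m}(T_m-T'_m)\big)\leq M\nu/\eta\leq4\eta.$$
  So the tests $T'_m$ still have exponentially small expected error.

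  By~\eqref{eq:gram}, $\|\sum_mT'_m\|\leq1+2\|\Delta\|$, where $\Delta$
  has the rows $\Delta_m=Q_mV_mA_m^*$, and $A_m$ is the column
  $(Q_jV_j)_{j<m}$ padded with zeros. Since
  $A_m^*A_m\leq\sum_{j<m}T_j$, we get
  $$\Delta_m\Delta_m^*\leq Q_m\Xi_mQ_m\leq\eta\1.$$
  Also $\Delta_m^*\Delta_m\leq A_mT_mA_m^*$. On the event
  $\cE_m=\{\|\sum_{j<m}T_j\|\leq L\}\supset\cE$ this gives
  $\Ex_m\Delta_m^*\Delta_m\leq L\nu\1$. By Lemma~\ref{lemma:aw}(ii),
  $$\Ex\big(1_\cE\|\Delta\|^2\big)\leq2LM\nu+O(n\eta).$$
  Hence for some choice of words $\cE$ occurs, while $\|\Delta\|$ and the
  average error are exponentially small. Take
  $D_m=T'_m/(1+2\|\Delta\|)$.
\end{pf}

\begin{theorem}[Strong converse]
  \label{thm:converse}
  For every channel $W$ there is $K\geq1$ such that every $n$--block code
  and every $s=2^{-k}$, $k\geq1$, satisfy
  $$1-e(f,D)\leq\rob(D)\,|\cM|^{-s}\exp\big(ns\,\Cm(W)+Ks^2n\big).$$
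\end{theorem}
\begin{pf}
  Let $\sigma$ be a minimizer in Lemma~\ref{lemma:radius}, and $F$ a PPT
  observable with $D_m\leq\rob(D)F_m$. Apply Lemma~\ref{lemma:test} to
  $F_m$ and $W_{f(m)}$, and average over $m$. By concavity, the average of
  $(\tr(\sigma^{\otimes n}F_m))^s$ is at most $|\cM|^{-s}$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:threshold}]
  For (a) use Theorem~\ref{thm:converse} with
  $\delta/4K<s\leq\delta/2K$, which gives $c=1/(8K)$. This also proves the
  upper bound in (c).

  Now take the operators $T_m$ of Theorem~\ref{thm:general:code}. The
  $F_m=T_m/(L+1)$, together with their complement $F_0\geq\1/(L+1)$, form
  a PPT observable which shows $\rob(D)\leq L+1$. This is (b). The $T_m/L$
  and their complement form a PPT decoder with success probability at
  least $(1-o(1))/L$ for every message. If
  $0\leq R<\Cm(W)-(1-\lambda)\log(2d)$ we can choose $L<1/(1-\lambda)$,
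  and (c) follows.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:capacity}]
  By Lemma~\ref{lemma:radius} we may identify letters with the same state.
  Let $(P,E)$ be optimal. In a self--coupling, $\Theta_{xx'}$ lies below
  both $P(x)W_x$ and $P(x')W_{x'}$, so it vanishes for $x\neq x'$. Thus
  $X'=X$, and
  $$J(P,E)=H(P)\geq I(P,E)=\Cm(W).$$
  Theorem~\ref{thm:ppt:code} gives the direct part, and
  Theorem~\ref{thm:threshold}(a) the converse.
\end{pf}

\begin{remark}
  The proof applies whenever some optimal pair has $J\geq I$. This
  includes all commuting channels. There we can take
  $E_x=P(x)W_x(PW)^{-1}$ and a common eigenbasis, and then
  $J\geq I(X';Y)=I(P;W)$. So Shannon's theorem and the pure--state theorem
  are two cases of one construction.
\end{remark}

\medskip
\begin{remark}
  \label{rem:marker}
  Every channel is a limit of channels covered by
  Theorem~\ref{thm:capacity}. Replace $W_x$ by $W_x\otimes\alpha_x$, where
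  the $\alpha_x$ are distinct pure qubit states close to a fixed one. The
  function $\Cm$ is continuous: it is the maximum over a compact set of a
  jointly upper semicontinuous function, and also the supremum of the
  continuous functions belonging to invertible $E_x$. So the PPT capacity
  of the marked channel tends to $\Cm(W)$ as the markers merge.
\end{remark}

\section{Comparison with the Holevo capacity}
\label{sec:holevo}
We use the fact~\cite{sw:optimal} that a capacity--achieving $P$ satisfies
$D(W_x\|PW)\leq C(W)$ for all $x$, with equality if $P(x)>0$. In
particular $PW$ is invertible.

\medskip
\begin{pf}[Proof of Theorem~\ref{thm:holevo}]
  Let $(P,E)$ be optimal, put $\sigma=PW$, and let $\kappa_x$ be the
  measurement in an eigenbasis of $E_x$. Use the scalar inequality
  behind~\eqref{eq:var} with $\omega=E_x/P(x)$, and average over $x$.
  Since $\sum_xE_x=\1$, this gives
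  \begin{equation}
    \label{eq:chain}
    \Cm(W)\leq\sum_xP(x)D(\kappa_xW_x\|\kappa_x\sigma)\leq I(P;W).
  \end{equation}
  Thus $\Cm\leq C$. If equality holds, then $P$ achieves the capacity, and
  $\kappa_x$ preserves $D(W_x\|\sigma)$ whenever $P(x)>0$. By Petz's
  theorem~\cite{petz}, one quantum operation then recovers both $W_x$ and
  $\sigma$ from the measurement outcome. Copying the outcome broadcasts
  the two states, so they commute~\cite{broadcast}. Conversely, if they
  commute, then $E_x=P(x)W_x\sigma^{-1}$ is an observable with
  $I(P,E)=I(P;W)$.

  If the signals are pure and the condition holds, each $W_x$ with
  $P(x)>0$ is an eigenstate of $\sigma$ with eigenvalue $\exp(-C(W))$.
  These states span $\cH$, so $\sigma=\1/d$ and $C(W)=\log d$. Conversely,
  $C(W)=\log d$ forces $\sigma=\1/d$.
\end{pf}

\begin{example}[Two signals]
  If $a=2$, the two operators $E_x$ commute. We can then use a single
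  measurement in~\eqref{eq:chain}, which gives $\Cm\leq C_1$. Product
  measurements are PPT, so $\Cm=C_1$. For two signals, therefore, not even
  decoders with $\log\rob(D)=o(n)$ improve on measuring letter by letter.
  This extends the equality conjectured by Shor~\cite{shor,salazar} beyond
  local protocols.
\end{example}

\medskip
\begin{example}[Trine]
  Three pure qubit states at angles of $120^\circ$ on a great circle of
  the Bloch sphere have $C=1=\log d$. By Theorems~\ref{thm:capacity}
  and~\ref{thm:holevo}, every rate below $1$ is achieved with separable
  message operators and a PPT failure operator.
\end{example}

\medskip
Could this last operator be separable as well? For our codes at high rates
it cannot, by a net argument of the kind used for locking~\cite{hlsw}. For
invertible $\sigma=PW$ put
$$I_2(P)=\log\max_{\phi\neq0}\sum_xP(x)
   \Big(\frac{\langle\phi|W_x|\phi\rangle}{\langle\phi|\sigma|\phi\rangle}\Big)^2.$$

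\begin{prop}[Random codes]
  \label{prop:random}
  Let $R>I_2(P)$, and draw $M=2\lceil\exp(nR)\rceil$ words independently
  from $P^{\otimes n}$. With probability tending to $1$, the best average
  success probability of a separable observable is exponentially small.
\end{prop}
\begin{pf}
  Let $\delta=(R-I_2(P))/4$ and $\eta=\exp(-n\delta)$. Divide the words
  into $g=\lfloor1/\eta\rfloor$ groups whose sizes differ by at most one,
  and let $\bar W_j$ be the average state of group $j$. For a product
  vector $\phi$, the ratio
  $\langle\phi|W_\xi|\phi\rangle/\langle\phi|\sigma^{\otimes n}|\phi\rangle$
  is nonnegative, has mean $1$, and has second moment at most
  $v=\exp(nI_2(P))$. The average of $h$ independent such variables is
  below $1-t$ with probability at most $\ee^{-ht^2/2v}$~\cite{maurer}. For
  a group, and $t=\eta/2$, this is at most $\ee^{-\exp(n\delta)/16}$.

  The ratio is Lipschitz in the $n$ unit factors of $\phi$, with constant
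  $\exp O(n)$. A net of size $\exp O(n^2)$ therefore approximates it
  within $\eta/2$. By the union bound, with probability tending to $1$,
  $$\tr(\bar W_jT)\geq(1-\eta)\tr(\sigma^{\otimes n}T)$$
  for all $j$ and all separable $T$. Let $D$ be a separable observable,
  and $D^{(j)}$ the sum of its message operators in group $j$. Taking
  $T=\1-D^{(j)}$ gives
  $$\tr(\bar W_jD^{(j)})\leq\eta+\tr(\sigma^{\otimes n}D^{(j)}).$$
  The last terms sum to at most $1$, so the average success probability is
  at most $\eta+2/g$.
\end{pf}

Discarding half of the words changes this bound by at most a factor $2$.
For the uniform trine $I_2=\log\frac32$. At rates between $0.585$ and $1$,
the same random code is thus decoded reliably by our PPT decoder and by no
separable one. Its failure operator is bound entangled, much like the
complement of an unextendible product basis~\cite{upb}. If the signals
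form a projective $2$--design, then $I_2=\log\frac{2d}{d+1}<1$, while the
PPT decoder works up to $\log d$.

\section{Conclusion}
\label{sec:final}
The measured radius $\Cm$ is the rate at which a decoder's PPT robustness
must jump from bounded to exponentially large, and for pure signals it is
the capacity of PPT decoders. Separable decoders can therefore reach the
Holevo capacity only if an optimal ensemble commutes with its average. For
pure signals satisfying that condition, the entanglement of the decoder
can be confined to a single PPT outcome, which almost never occurs.

Two questions remain. The first is the capacity of fully separable
decoders, even for the trine; Proposition~\ref{prop:random} excludes only
independently drawn codewords. The second is the PPT capacity at small
error for mixed signals with $J<I$ at every optimal pair. If it is ever
below $\Cm$, then by Theorem~\ref{thm:threshold}(c) the strong converse
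fails for PPT decoders at their own capacity, and by
Remark~\ref{rem:marker} that capacity is a discontinuous function of the
channel.

\end{document}
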